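# INEQUALITY CONSTRAINTS FOR MULTIPLE INTEGRALS: A MULTIPLIER RULE UNDER CONVEX ELLIPTICITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction. The multiplier rule in one and several variables.** Let a piecewise-smooth arc $z$ minimize the integral of a function $L$ among arcs $u$ which satisfy given end conditions and the inequalities

$$f_i(u,\dot u)\le 0\qquad (i=1,\dots,r).\tag{1.1}$$

The multiplier rule says that $z$ obeys the Euler equation of $\lambda_0L+\sum\lambda_if_i$. Here the constant $\lambda_0$ and the integrable functions $\lambda_i$ are nonnegative and not all zero, and $\lambda_i$ vanishes except where $f_i$ is *active*, that is, equal to zero. Valentine [21] deduced this from the rule for equality constraints, which calls for linear independence. Clarke [6] dealt with the inequalities directly and found the following to be enough:

(1.2) No convex combination of the vectors $\partial f_i/\partial\dot u$ ($i$ active) is zero.

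His theorem also admits constraints which are merely Lipschitz. For its later development see [8].

We ask what becomes of this theorem for multiple integrals. Its literal transcription is false. On the unit disc, let $b=-x_2(2+x_1x_2)$, and minimize $\int bu\,dx$ over all real Lipschitz functions with

$$\partial_1u\le x_2^2,\qquad \partial_2u\le 0.\tag{1.3}$$

Such a function is nonincreasing on vertical lines and, by continuity, on the horizontal axis. Since $b$ has the sign of $-x_2$,

$$\int bu\,dx\ \ge\ \int b(x)u(x_1,0)\,dx=-\int x_1x_2^2\,u(x_1,0)\,dx\ \ge\ 0 .$$

Thus $z=0$ is a solution. The data are polynomials, and the two constraint gradients are even linearly independent. Multipliers would have to satisfy $\int(\lambda_0b\phi+\lambda_1\partial_1\phi+\lambda_2\partial_2\phi)=0$ for all Lipschitz $\phi$. But $\lambda_1=0$ a.e., because the first constraint is active only on a null set. The choices $\phi=x_1$ and $\phi=x_2$ then give $\lambda_0=0$ and $\lambda_2=0$.

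General results for multiple integrals accordingly tend to hold only up to an $\epsilon$, or to produce multipliers which are measures or finitely additive set functions [17; 18]. Functions have been obtained for special constraints, notably the scalar constraint $|\nabla u|\le1$ of torsion and optimal transport [4; 9]; see also [22] for gradients confined to a fixed convex body. A reduction to equalities meets the obstacle that even $\operatorname{div}\phi=h$, with $h$ bounded, may have no Lipschitz solution [16].

We shall show that the appropriate hypothesis is Clarke's condition imposed in every direction. For maps $u$ from a domain in $R^d$ to $R^m$ and constraints $f_i(x,u,\dots,D^ku)\le0$ of any order $k$, it reads:

(1.4) For each $x$ and each $\xi\ne0$ in $R^d$, no convex combination of the vectors $\sum_{|\alpha|=k}\xi^\alpha\,\partial f_i/\partial(D^\alpha u)$ ($i$ active) is zero.

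We call this *convex ellipticity*. When the constraints or $D^kz$ are discontinuous in $x$, the convex combinations must also be allowed to mix gradients from neighbouring points.

Under this hypothesis, on a bounded $C^k$ domain, Theorem 1 gives the multiplier rule with multipliers integrable up to the boundary. The data need only be Lipschitz in $u$ and its derivatives near the minimizer, which need only lie in $W^{k,1}$. The theorem also shows that $\lambda_0=1$ as soon as all the constraints are inactive on one set of positive measure, so that no Slater condition is needed. Theorem 2 is a converse. For a convex constraint function which takes negative values, the rule holds for all thresholds and bounded linear costs only if the constraint is convexly elliptic. When $k=1$, condition (1.4) requires $m\ge d$. Scalar first-order problems with $d\ge2$ are therefore not covered, and by Theorem 2 no rule of this generality exists for them.

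The main difficulty is to keep approximate multipliers from concentrating. Here we build on De Philippis and Rindler [10], who excluded concentration for solutions of a linear system with values near an elliptic half-line. Wider cones have been treated under structural or aperture restrictions in [1; 2; 13; 15; 19]. The closest result is that of Gennaioli and Rindler [14, Theorem 1.9]. For first-order systems of constant rank, they obtain interior uniform integrability and higher integrability in any pointed convex elliptic cone. We need an estimate which allows any order, variable cones and lower-order terms, and which holds up to the boundary without boundary conditions. This is Lemma 3, whose proof differs from theirs. Its validity at the boundary is what makes the multipliers nontrivial, and it also yields the criterion for $\lambda_0=1$.

The results are stated in § 2 and illustrated in § 3. Theorem 1 is proved in § 4.

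**2. A multiplier rule for multiple integrals.** Fix positive integers $d,m,k$. A *$C^k$ domain* is a bounded connected open subset of $R^d$ which, near each boundary point, lies on one side of a $C^k$ hypersurface. Let $V$ be the Euclidean space of families $w=(w_\alpha)_{|\alpha|\le k}$ with $w_\alpha\in R^m$, and write $ju=(D^\alpha u)_{|\alpha|\le k}$. For $\zeta\in V$ and $\xi\in R^d$ put

$$\zeta[\xi]=\sum_{|\alpha|=k}\xi^\alpha\zeta_\alpha\in R^m .$$

Let $\Omega$ be a $C^k$ domain, and let $\mathcal C\subset W^{k,1}(\Omega;R^m)$ be a class of maps which expresses the boundary conditions. We seek to minimize

$$J(u)=\int_\Omega L(x,ju(x))\,dx\tag{2.1}$$

over those $u\in\mathcal C$ for which

$$f(x,ju(x))\le0\quad\text{a.e.}\tag{2.2}$$

An admissible map $z$ with $J(z)$ finite is a *weak local minimum* if, for some $\epsilon_0>0$, it is optimal among the admissible $u$ with $\|j(u-z)\|_\infty<\epsilon_0$. Put $X=W^{k,\infty}(\Omega;R^m)$. We make two hypotheses.

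(H1) For $|w|<\epsilon_0$, the functions $f(x,jz(x)+w)$ and $L(x,jz(x)+w)$ are measurable in $x$ and Lipschitz in $w$. The Lipschitz constant is a number $M$ for $f$, and a function $\ell\in L^1(\Omega)$ for $L$.

(H2) $T$ is a convex cone in $X$ which contains $C_c^\infty(\Omega;R^m)$, and which contains the uniform limits of its $X$-bounded sequences. For each $\phi\in T$ there are $t_n\downarrow0$ and $\phi_n\to\phi$ in $X$ with $z+t_n\phi_n\in\mathcal C$.

For example, if the derivatives of order less than $k$ are prescribed on a closed part of $\partial\Omega$, then $T$ consists of the $\phi\in X$ for which these derivatives vanish there.

We write $\partial f$ and $\partial L$ for Clarke's generalized gradients with respect to $w$, and use their standard properties [7, Chapter 2]. For $0<\delta<\epsilon_0$ set

$$E_\delta=\{x: f(x,jz(x))\ge-\delta\},\qquad F_\delta(x)=\overline{\operatorname{co}}\bigcup_{|w|<\delta}\partial f(x,jz(x)+w).$$

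A compact convex set $Z\subset V$, possibly empty, is *elliptic* if $\zeta[\xi]\neq0$ for all $\zeta\in Z$ and $\xi\ne0$. For small $\epsilon$, the closed $\epsilon$-neighbourhood of an elliptic set is again elliptic.

*Definition.* We say that $f$ is *convexly elliptic along* $z$ if $\Omega$ is, up to a null set, a finite union of disjoint $C^k$ domains $G\subset\Omega$ with the following property. For each $x_0\in\overline G$ there are $\delta>0$ and an elliptic set $Z$ such that

$$F_\delta(x)\subset Z\quad\text{for a.e. }x\in G\cap E_\delta\text{ with }|x-x_0|<\delta.\tag{2.3}$$

Usually there is only the one piece $G=\Omega$. Several are allowed so that $z$ may have creases, which correspond to the corners of an arc.

THEOREM 1. *Let $z$ be a weak local minimum for (2.1)–(2.2) on the $C^k$ domain $\Omega$. Assume (H1) and (H2), and let $f$ be convexly elliptic along $z$. Then there exist $\lambda_0\in\{0,1\}$, $\lambda\in L^1(\Omega)$ and $p\in L^1(\Omega;V)$ such that*

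$$p(x)\in\lambda_0\,\partial L(x,jz(x))+\lambda(x)\,\partial f(x,jz(x))\quad\text{a.e.},\tag{2.4}$$

$$\lambda\ge0,\qquad \lambda(x)f(x,jz(x))=0\quad\text{a.e.},\tag{2.5}$$

$$\int_\Omega p\cdot j\phi\,dx\ge0\quad\text{for all }\phi\in T,\tag{2.6}$$

$$\lambda_0+\lambda(x)>0\quad\text{a.e.}\tag{2.7}$$

*Moreover:*

(a) *$\lambda_0=1$ if $f(x,jz(x))<0$ on a set of positive measure. The same holds if part of the boundary is free, in the sense that $T$ contains the restriction of $C_c^\infty(U;R^m)$ for some ball $U$ centred on $\partial\Omega$.*

(b) *There is $q_0>1$, independent of $L$, such that $\lambda\in L^q(\Omega)$ whenever $1<q\le q_0$ and $\ell\in L^q(\Omega)$.*

Condition (2.6) comprises the transversality conditions and the Euler equation

$$\sum_{|\alpha|\le k}(-1)^{|\alpha|}D^\alpha p_\alpha=0\quad\text{in the sense of distributions in }\Omega.\tag{2.8}$$

*Remark 1.* For $d=k=1$, the regularity hypothesis of [6] implies convex ellipticity, the pieces $G$ being the intervals between corners. Equation (2.8) becomes $p_0=\dot p_1$. One recovers [6, Theorem 1] by carrying the terminal cost in an additional variable and defining $T$ by the tangent cones to the endpoint sets. For $k=2$ and $m=1$, any uniformly elliptic Lipschitz operator $f$ is convexly elliptic along every $z$. It need be neither convex in $w$ nor continuous in $x$.

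Several constraints are handled, as in [6], by taking their maximum.

COROLLARY 1. *Let $L,f_1,\dots,f_r$ and their gradients in $w$ be continuous on $\overline\Omega\times V$. Let $z\in C^k(\overline\Omega)$ be a weak local minimum of (2.1) subject to $f_i(x,ju)\le0$ $(i=1,\dots,r)$. Assume (H2), and let (1.4) hold along $z$ on $\overline\Omega$. Then there are $\lambda_0\in\{0,1\}$, $q>1$ and nonnegative $\lambda_i\in L^q(\Omega)$ such that $\lambda_if_i(x,jz)=0$ and $\lambda_0+\sum\lambda_i>0$ a.e., and such that*

$$p=\lambda_0\nabla_wL(x,jz)+\sum\lambda_i\nabla_wf_i(x,jz)$$

*satisfies (2.6) and (2.8).*

*Proof.* Let $f=\max f_i$. Then $\partial f$ is the convex hull of the gradients of those $f_i$ which attain the maximum. If $f(x_0,jz(x_0))=0$, only indices active at $x_0$ can attain it nearby. So (2.3) holds with $Z$ a small neighbourhood of the convex hull of the active gradients at $x_0$. If $f(x_0,jz(x_0))<0$, then (2.3) is vacuous for small $\delta$. Apply Theorem 1 with $\ell$ bounded, and divide $\lambda$ among the active indices by a measurable selection.

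The next consequence concerns finite elasticity with unilateral constraints on the strain (compare [5]). It requires no continuity of $Dz$. We take $k=1$ and $m=d\ge2$, and use the Frobenius norm on matrices. On the matrices of positive determinant, let $h$ be locally Lipschitz, and let $W\ge0$ be $C^1$ and satisfy Ball's condition [3]

$$|DW(F)F^T|\le c\,(1+W(F)).\tag{2.9}$$

COROLLARY 2. *Let $z\in W^{1,s}(\Omega;R^d)$, $s>d$, be a homeomorphism of $\overline\Omega$ onto the closure of a $C^1$ domain $\Omega'$. Suppose $z$ gives a finite minimum to $\int W(Du)$ among the $W^{1,s}$ maps with its boundary values which satisfy $\det Du>0$ and $h(Du)\le0$ a.e. Suppose that $h(Dz)<0$ on a set of positive measure, and that either*

(i) *$h(F)=\log(c_0/\det F)$ with $c_0>0$, or*

(ii) *$z$ is bi-Lipschitz, and the matrices in $\partial h(F)F^T$ are positive definite whenever $h(F)=0$.*

*Then there are a nonnegative $\lambda\in L^1(\Omega)$, vanishing where $h(Dz)<0$, and a measurable $P\in\partial h(Dz)$ such that*

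$$\int_\Omega\big(DW(Dz)+\lambda P\big)Dz^T\cdot D\psi(z)\,dx=0\quad\text{for all }\psi\in C_c^\infty(\Omega';R^d).$$

The condition on $h$ in (ii) is met by simultaneous upper bounds on $|F|$, $|\operatorname{cof}F|$ and $\det F$.

*Proof.* As in [3], we vary the deformed configuration. The area formula holds for $z$, and both $z$ and $z^{-1}$ preserve null sets. Put $F=Dz\circ z^{-1}$, and compare $z$ with $v\circ z$, where $v$ is Lipschitz and fixes $\partial\Omega'$ pointwise. The identity is then a weak local minimum on $\Omega'$ for

$$L(y,Dv)=W(Dv\,F(y))/\det F(y),\qquad f(y,Dv)=h(Dv\,F(y)).$$

By (2.9) and Gronwall's inequality, (H1) holds with $\ell=C(1+W(F))/\det F$, which is integrable on $\Omega'$. For $k=1$, a compact convex set of square matrices is elliptic exactly when its members are invertible. In case (i) the gradient of $f$ is $-(Dv)^{-T}$, which is near $-I$. In case (ii), $F$ ranges over a compact set of invertible matrices. By upper semicontinuity, the sets $F_\delta(y)$ for $y\in E_\delta$ and $\delta$ small then lie in one compact convex set of matrices with positive definite symmetric part. Apply Theorem 1(a) and change variables back to $\Omega$.

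We turn to the converse of Theorem 1.

THEOREM 2. *Let $f:V\to R$ be convex, with $f(0)=0$ and $0\notin\partial f(0)$. The following are equivalent.*

(i) *The set $\partial f(0)$ is elliptic.*

(ii) *Whenever $g\in C(\overline\Omega)$ is nonnegative, $\tau\in L^\infty(\Omega;V)$, and $z=0$ minimizes $\int\tau\cdot ju$ over $W^{k,1}(\Omega;R^m)$ subject to $f(ju)-g\le0$, there are $\lambda_0\ge0$ and $\lambda\in L^1$, not both zero, and $p\in L^1$ which satisfy (2.4), (2.5) and (2.8) for this problem.*

*Proof.* If (i) holds, then $f-g$ is convexly elliptic along $0$ by upper semicontinuity of $\partial f$, and Theorem 1 gives (ii).

Suppose instead that $\zeta[\xi]=0$ for some $\zeta\in\partial f(0)$ and some unit vector $\xi$. Choose coordinates with origin in $\Omega$ and $\xi$ as last axis. Then the operator $u\mapsto\zeta\cdot ju$ has no term in $\partial_d^ku$. Since $\zeta\ne0$, there is $\psi\in C_c^\infty(\Omega;R^m)$ with $\zeta\cdot j\psi(0)>0$. Take a nonnegative $\eta\in C_c^\infty(\Omega)$ with $\eta(0)>0$, supported where $\zeta\cdot j\psi>0$.

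Each term of order $k$ in $\zeta\cdot ju$ contains a derivative tangent to the planes $x_d=t$. Integrating by parts, we find $c_\alpha\in C_c^\infty(\Omega;R^m)$ such that, for $u\in W^{k,1}$ and almost every $t$,

$$-\int_{x_d=t}\eta\,\zeta\cdot ju=\int_{x_d=t}\sum_{|\alpha|<k}c_\alpha\cdot D^\alpha u=-\int_{x_d>t}\partial_d\sum_{|\alpha|<k}c_\alpha\cdot D^\alpha u .$$

Call the last expression $J_t(u)$. It is continuous in $t$. Also $J_0(u)=\int\tau\cdot ju$ with $\tau$ bounded, and $J_0(\psi)<0$.

Let $g=x_d^2$. An admissible $u$ satisfies $\zeta\cdot ju\le f(ju)\le x_d^2$, so $J_t(u)\ge-Ct^2$ and $J_0(u)\ge0$. Thus $z=0$ minimizes $J_0$. The constraint is inactive a.e., so (2.5) forces $\lambda=0$. Then (2.8) gives $\lambda_0J_0(\psi)=0$, and (ii) fails.

*Remark 2.* Neither the smoothness of $\partial\Omega$ nor the use of one set $Z$ for a whole neighbourhood can be dropped from Theorem 1. Write $x=re^{i\theta}$, and let $\Omega$ be the unit disc or its sector $|\theta|<\pi/8$. Consider complex Lipschitz functions which vanish on $\partial\Omega$ and satisfy

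$$\operatorname{Re}(e^{-2i\theta}\bar\partial u)+|Du|^2\le0 .$$

Extend $u$ by zero, divide by $r^2$ and apply Stokes' theorem. For a.e. $\rho$ this gives

$$\int_{r>\rho}\frac{|Du|^2}{r^2}\le\frac12\left|\oint_{r=\rho}\frac{du}{x}\right|\le\frac1{2\rho}\int_{r=\rho}|Du|\,ds .$$

The right side is bounded, so the left side converges as $\rho\to0$. This forces the right side to tend to zero along a sequence. Hence $u=0$ is the only admissible function, and it minimizes $\operatorname{Re}\int u$.

The Euler equation is $\bar\partial(\lambda e^{-2i\theta})=\lambda_0$, whence $\bar\partial(\lambda r^2)=\lambda_0x^2$. Since $\Delta(\lambda r^2)=8\lambda_0x$ must be real, $\lambda_0=0$. Then $\lambda r^2$ is constant, and integrability gives $\lambda=0$. On the sector, (2.3) holds with a single $Z$, but the boundary has corners. On the disc, the constraint gradient is uniformly elliptic at each $x\ne0$, but (2.3) fails at the origin.

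**3. Example—sand and masonry.** A granular material cannot be sheared without expanding. Let $d\ge2$, let $u:\Omega\to R^d$ be a displacement of a $C^1$ domain, and write $\mathcal Eu$ for the symmetric part of $Du$ and $\mathcal E_0u$ for the trace-free part of $\mathcal Eu$. A dilatancy condition of Drucker–Prager type [11] is

$$\kappa|\mathcal E_0u|-\operatorname{div}u\le g(x).\tag{3.1}$$

Here $\kappa>0$ is a material constant, and the measurable function $g\ge0$ is the compaction which the pores allow. The constraint is nondifferentiable wherever there is no shear. We clamp the body on a closed proper subset $\Gamma$ of $\partial\Omega$ with nonempty relative interior, and minimize

$$\int_\Omega\left(\tfrac12|\mathcal Eu|^2+\tau\cdot ju\right)dx\tag{3.2}$$

over $H^1$ subject to (3.1), the load $\tau$ being bounded. By Korn's inequality there is a unique solution $z$. We wish to know whether the forces which maintain (3.1) are spread through the volume.

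The generalized gradient of the constraint always lies in

$$Z=\{\kappa\nu-I:\ \nu\text{ symmetric},\ \operatorname{tr}\nu=0,\ |\nu|\le1\},$$

and it equals $Z$ at $Du=0$. The largest eigenvalue which such a $\nu$ can have is $\sqrt{(d-1)/d}$. Thus $Z$ is elliptic precisely when

$$\kappa<\sqrt{d/(d-1)}.\tag{3.3}$$

Suppose (3.3) holds. We may take $\ell=1+|\mathcal Ez|+|\tau|\in L^2$, and part of the boundary is free. Theorem 1 gives a pressure $\lambda\ge0$ in $L^q(\Omega)$, for some $q>1$, such that

$$\int_\Omega\big(\mathcal Ez+\lambda(\kappa\nu-I)\big)\cdot D\phi+\tau\cdot j\phi\;dx=0$$

for all Lipschitz $\phi$ vanishing on $\Gamma$. The pressure vanishes where (3.1) is strict. The field $\nu$ is as in the definition of $Z$, and equals $\mathcal E_0z/|\mathcal E_0z|$ wherever there is shear. This holds for every $g$ and every load.

Suppose (3.3) fails. The proof of Theorem 2 supplies $g$ and $\tau$ for which $z=0$ minimizes the linear part of (3.2), and hence (3.2) itself. The quadratic part has zero gradient at $0$, so that proof also shows that no integrable pressure exists.

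Thus (3.3) is the exact threshold. In the plane, the critical case $\kappa=\sqrt2$ with $g=0$ says that $\mathcal Eu$ is positive semidefinite. This is the kinematic condition for ideal masonry, where loads are commonly carried along lines of thrust.

**4. Proof of Theorem 1.** We first obtain approximate multipliers by a separation argument in the manner of Dubovitskii and Milyutin [12]. The multifunctions $F_\delta$ and $\partial L(x,jz(x))$ are measurable, since their support functions are obtained from difference quotients by countable operations.

LEMMA 1. *For each $\delta\in(0,\epsilon_0)$ there are a number $\lambda_0\ge0$, an integrable $\lambda\ge0$ vanishing off $E_\delta$, and $\tau,\sigma\in L^1(\Omega;V)$ with*

$$\lambda_0+\int_\Omega\lambda=1,\qquad\tau\in\lambda_0\partial L(x,jz),\qquad\sigma\in\lambda F_\delta\quad\text{a.e.},\tag{4.1}$$

*together with $p\in L^1(\Omega;V)$ satisfying (2.6) and $\|p-\tau-\sigma\|_1\le\delta$.*

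*Proof.* The sums $\tau+\sigma$ so described form a convex subset of $L^1$. If the lemma fails, this set is at positive distance from the cone of all $p$ satisfying (2.6). There are then $w\in L^\infty$ and $c>0$ with $\int w\cdot(\tau+\sigma)\le-c$ on the set and $\int w\cdot p\ge0$ on the cone. By (H2), Ascoli's theorem and the Krein–Šmulian theorem, $jT$ is weak* closed. The bipolar theorem therefore gives $w=j\phi$ with $\phi\in T$. Taking first $\lambda_0=1$ and then $\lambda_0=0$, and using measurable selections, we get

$$\int_\Omega\max_{\zeta\in\partial L(x,jz)}\zeta\cdot j\phi\,dx\le-c,\qquad\max_{\zeta\in F_\delta(x)}\zeta\cdot j\phi(x)\le-c\quad\text{a.e. on }E_\delta.\tag{4.2}$$

Let $u_n=z+t_n\phi_n\in\mathcal C$ be as in (H2). For large $n$, Lebourg's mean value theorem gives

$$f(x,ju_n)\le t_n\big(-c+M\|j(\phi_n-\phi)\|_\infty\big)\le0\quad\text{a.e. on }E_\delta .$$

Off $E_\delta$ we have $f(x,ju_n)\le-\delta+Mt_n\|j\phi_n\|_\infty\le0$. So $u_n$ is admissible. But Fatou's lemma and (4.2) give $\limsup\,(J(u_n)-J(z))/t_n\le-c$, contrary to the minimality of $z$. This proves the lemma.

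We now show that these multipliers do not concentrate as $\delta\to0$. Call $v\in L^1(G;V)$ *balanced* in the bounded open set $G$ if

$$\int_Gv\cdot j\phi\,dx=0\tag{4.3}$$

for all $\phi\in C_c^\infty(G;R^m)$. Then (4.3) also holds for $\phi\in C^k_c(R^d;R^m)$ whose derivatives of order less than $k$ vanish on $\partial G$. Indeed $|D^\alpha\phi|\le C\operatorname{dist}(\cdot,\partial G)^{k-|\alpha|}$, so we may cut off near $\partial G$, mollify, and use dominated convergence.

An *elliptic cone* is the cone $K$ generated by an elliptic set, the empty set generating $\{0\}$. It is closed and convex. Since an elliptic set can be separated from $0$, there is $a\in V$ with $a\cdot\zeta\ge|\zeta|$ for all $\zeta\in K$.

Until the end of Lemma 3 we fix a $C^k$ domain $G$, a finite open cover $\{U_i\}$ of $\overline G$, and elliptic cones $K_i$. For $v$ balanced in $G$ put

$$K(x)=\bigcap\{K_i:x\in U_i\},\qquad e(x)=\operatorname{dist}(v(x),K(x)),$$

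and extend $v$ and $e$ by zero outside $G$.

All cubes have sides parallel to the axes, and $tQ$ is the open cube concentric with $Q$ and $t$ times as wide. For $s>0$, let $O_s$ be the union of the open cubes on which the mean of $|v|$ exceeds $s$. Then $|v|\le s$ a.e. off $O_s$, and Vitali's covering lemma gives

$$s|O_s|\le3^dA(s),\qquad\text{where }A(s)=\int_{O_s}|v|.\tag{4.4}$$

Let $\mathcal W_s$ be the family of maximal half-open dyadic cubes $Q$ with $3Q\subset O_s$. These Whitney cubes partition $O_s$. The cubes $2Q$ lie in $O_s$, with overlap bounded in terms of $d$. For $N\geq1$, each cube of $\mathcal W_{Ns}$ lies in one of $\mathcal W_s$. By maximality $8Q$ contains a point outside $O_s$, and hence

$$\int_{2Q}|v|\le8^ds|Q|,\qquad|Q\cap O_{Ns}|\le C_d|Q|/N\qquad(Q\in\mathcal W_s).\tag{4.5}$$

To see the second bound, consider a cube which meets $Q$ and leaves $2Q$. A fixed dilate of it contains $8Q$, so the mean of $|v|$ on it is at most $C_ds$. For $N>C_d$ only cubes inside $2Q$ therefore contribute to $Q\cap O_{Ns}$, and Vitali's lemma applies to these.

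We measure the variation of the direction of $v$ on a cube by

$$\Phi(Q)=\int_Q|v|-\Big|\int_Qv\Big| .$$

For $Q\in\mathcal W_s$, let $g$ be obtained from $v$ by replacing it by its mean on each $R\in\mathcal W_{Ns}$ contained in $Q$. Summing over these $R$, define

$$\Delta_N(Q)=\Phi(Q)-\sum_R\Phi(R)=\int_Q|g|-\Big|\int_Qg\Big|\ \ge0 .$$

LEMMA 2. *For each $\epsilon>0$ there is an integer $N\ge2$ with the following property. If $v$ is balanced in $G$, $s>0$, and $Q\in\mathcal W_s$ has side at most $1/N$, then*

$$\int_{Q\cap O_{Ns}}|v|\le\epsilon s|Q|+8^dN\Big(\Delta_N(Q)+\int_{2Q}e\Big).\tag{4.6}$$

*Proof.* Suppose that for each $N=n$ some $v,s,Q$ violate (4.6). By (4.5), the quantity in parentheses is then at most $s|Q|/n$. Map $Q_0=(0,1)^d$ onto the interior of $Q$ by $y\mapsto x_n+\rho_ny$. Let $v_n$ and $g_n$ be the pullbacks of $v/s$ and $g/s$, and let $G_n$ and $\Sigma_n$ be the preimages of $G$ and $Q\cap O_{ns}$. We pass to subsequences without comment.

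Since $Q$ meets $G$ and $\rho_n\to0$, we may assume $x_n\to x_0\in\overline G$. Let $K=K_i$, where $x_0\in U_i$. Then

$$\int_{2Q_0}|v_n|\le8^d,\qquad\int_{2Q_0}\operatorname{dist}(v_n,K)\to0,\qquad\int_{Q_0}|g_n|-\Big|\int_{Q_0}g_n\Big|\to0,\tag{4.7}$$

$$|\Sigma_n|\to0,\qquad\int_{\Sigma_n}|v_n|>\epsilon.\tag{4.8}$$

For the test functions allowed in $G_n$, equation (4.3) becomes

$$\sum_\alpha\rho_n^{k-|\alpha|}\int v_{n,\alpha}\cdot D^\alpha\phi\,dy=0.\tag{4.9}$$

Choose $a$ with $a\cdot\zeta\ge|\zeta|$ on $K$, and put $w_n=a\cdot v_n$. Then

$$|v_n|\le w_n+(1+|a|)\operatorname{dist}(v_n,K).\tag{4.10}$$

In particular $w_n^-\to0$ in $L^1(2Q_0)$. Let $\mu$ be the weak* limit of the measures $v_n\,dy$ on $2Q_0$. As $K$ is a closed convex cone, $\mu(S)\in K$ for every Borel set $S$.

*Step 1: no mass collects on the boundaries.* If $2Q_0\subset G_n$ for all $n$, put $H=R^d$. Otherwise we may assume that $\partial G_n$ meets $2Q_0$ for all $n$. Near $x_0$ we then have $G=\{r>0\}$, where $r$ is $C^k$ and $\nabla r\neq0$. The functions $r_n(y)=r(x_n+\rho_ny)/\rho_n$ converge in $C^k(\overline{2Q_0})$ to a nonconstant affine function $r_\infty$, and we put $H=\{r_\infty>0\}$. In either case $\mu$ vanishes outside $\overline H$.

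Fix $\beta\in C_c^\infty(R)$ with $\beta(t)=t^k$ near $0$. We claim that

$$\sum_{|\alpha|=k}\int D^\alpha\big(t^k\beta(b/t)\psi\big)\cdot d\mu_\alpha=0\qquad(t>0)\tag{4.11}$$

in two cases. In the first, $b$ is any nonconstant affine function and $\psi\in C_c^\infty(2Q_0\cap H;R^m)$. Here (4.11) follows directly from (4.9). In the second, $H\ne R^d$, $b=r_\infty$ and $\psi\in C_c^\infty(2Q_0;R^m)$. Here we use (4.9) with $\phi=t^k\beta(r_n/t)\psi$, whose derivatives of order less than $k$ vanish on $\partial G_n$, and let $n\to\infty$.

As $t\to0$, the derivatives in (4.11) converge boundedly to $k!\,(\nabla b)^\alpha\psi$ on $\{b=0\}$ and to zero elsewhere. Thus $\mu(S)[\nabla b]=0$ for every Borel subset $S$ of $\{b=0\}$ which lies in $2Q_0\cap H$ (first case) or in $2Q_0$ (second case). Since $\mu(S)\in K$, ellipticity gives $\mu(S)=0$.

So $\mu$ has no mass on $\partial H$ or on $\partial Q_0\cap H$, and hence none on $\overline{Q_0}\setminus(Q_0\cap H)$. By (4.10) we can therefore fix $\chi\in C_c^\infty(Q_0\cap H)$, with $0\le\chi\le1$, such that

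$$\limsup_n\int_{Q_0}(1-\chi)|v_n|\le\int_{\overline{Q_0}}(1-\chi)\,d(a\cdot\mu)<\epsilon.\tag{4.12}$$

*Step 2: the direction of $g_n$ is nearly constant.* Let $\bar v$ be the limit of $\int_{Q_0}v_n=\int_{Q_0}g_n$. Then $\bar v\in K$, and $a\cdot\bar v\ge\epsilon$ by (4.8) and (4.10). Put

$$\omega=\bar v/|\bar v|,\qquad\zeta=\bar v/(a\cdot\bar v),\qquad\pi w=w-(a\cdot w)\zeta\quad(w\in V).$$

By (4.7), $\int_{Q_0}(|g_n|-\omega\cdot g_n)\to0$. The identity $\big|g-|g|\omega\big|^2=2|g|(|g|-\omega\cdot g)$ and Schwarz's inequality show that $g_n-|g_n|\omega\to0$ in $L^1(Q_0)$. Since $\pi\omega=0$, we have $\pi g_n\to0$ in $L^1(Q_0)$.

Let $h_n=\chi\pi v_n$. Let $R$ now run over the rescaled cubes which make up $\Sigma_n$, with centres $y_R$. Their diameters tend to zero uniformly, by (4.8). Consequently

$$\Big\|h_n-\sum_Rh_R\Big\|_1\to0,\qquad\text{where }h_R=\chi(y_R)\,\pi(v_n-g_n)1_R.\tag{4.13}$$

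Each $h_R$ has integral zero, and $\sum_R\|h_R\|_1$ is bounded. It follows that $h_n\to0$ as tempered distributions.

*Step 3: $\chi w_n$ converges in $L^1$.* We adapt the Fourier argument of [10]. A smooth function $\mathfrak m$ is a symbol of order $\gamma$ if $|D^\alpha\mathfrak m(\xi)|\le C_\alpha(1+|\xi|)^{\gamma-|\alpha|}$ for all $\alpha$. We use two standard facts [20, Chapters I and VI]. A multiplier operator whose symbol has order $0$ is of weak type $(1,1)$, and the gradient of its kernel is $O(|y|^{-d-1})$. One whose symbol has negative order is convolution with an integrable function, and so carries bounded subsets of $L^1$ to relatively compact subsets of $L^1_{\rm loc}$.

For large $n$, using $\chi\phi$ as test function in (4.9) gives

$$\sum_{|\alpha|=k}D^\alpha(\chi v_{n,\alpha})=\sum_{|\alpha|<k}D^\alpha c_{n,\alpha}\quad\text{in }R^d,$$

with $c_{n,\alpha}$ bounded in $L^1$. Substitute $\chi v_n=\chi w_n\zeta+h_n$ and take Fourier transforms. Form the scalar product with $i^{-k}\zeta[\xi]$, and add $\widehat{\chi w_n}$ to both sides. The result is

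$$\big(1+|\zeta[\xi]|^2\big)\widehat{\chi w_n}=-\zeta[\xi]\cdot\hat h_n[\xi]+i^{-k}\sum_{|\alpha|<k}(i\xi)^\alpha\,\zeta[\xi]\cdot\hat c_{n,\alpha}+\widehat{\chi w_n}.$$

Since $\zeta$ is a nonzero element of $K$, we have $|\zeta[\xi]|\ge c|\xi|^k$. Division by $1+|\zeta[\xi]|^2$ therefore yields

$$\chi w_n=\mathcal Sh_n+u_n,$$

where $\mathcal S$ has a symbol of order $0$ and $\{u_n\}$ is relatively compact in $L^1_{\rm loc}$. Let $u_n\to u$. The distribution $\mathcal Sh_n$ is an integrable function, and mollification shows that it agrees with the value at $h_n$ of the weak-type extension of $\mathcal S$.

By Step 2, $\mathcal Sh_n\to0$ as distributions. We claim that it also tends to zero in measure. For large $\Lambda$, the kernel bound and $\int h_R=0$ give

$$\int_{R^d\setminus\Lambda R}|\mathcal Sh_R|\le C\Lambda^{-1}\|h_R\|_1,$$

while $|\bigcup\Lambda R|\le\Lambda^d|\Sigma_n|\to0$. With (4.13) and the weak-type estimate, this gives $\limsup_n|\{|\mathcal Sh_n|>t\}|\le C/(\Lambda t)$ for each $t>0$. Letting $\Lambda\to\infty$ proves the claim.

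Thus $\chi w_n\to u$ both locally in measure and as distributions. The same is true of $\chi w_n^+$, since $w_n^-\to0$ in $L^1$. The functions $\chi w_n^+$ are nonnegative and have a common compact support, so their integrals converge to that of $u$. By Scheffé's lemma they converge in $L^1$.

Since $|\Sigma_n|\to0$, it follows from (4.10) that $\int_{\Sigma_n}\chi|v_n|\to0$. Together with (4.12), this contradicts (4.8) and proves the lemma.

LEMMA 3. (i) *A family of balanced fields $v$ which is bounded in $L^1(G)$ is uniformly integrable on $G$, provided the corresponding functions $e$ are.*

(ii) *There is $q_0>1$ such that, if $v$ is balanced in $G$ and $e\in L^q(G)$ with $1<q\le q_0$, then $v\in L^q(G)$.*

*Proof.* Take $N$ from Lemma 2 with $\epsilon=3^{-d}/4$. If $s>(3N)^d\|v\|_1$, then by (4.4) all cubes of $\mathcal W_s$ have side at most $1/N$. Put $B(s)=\sum_{Q\in\mathcal W_s}\Phi(Q)$, so that $0\le B(s)\le A(s)$. Summing (4.6) over $\mathcal W_s$ gives

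$$A(Ns)\le\epsilon s|O_s|+C_1\big(B(s)-B(Ns)\big)+C_2\int_{O_s}e .$$

With $\eta=\epsilon/C_2$, the last term is at most $\epsilon s|O_s|+C_2\int_{e>\eta s}e$. By (4.4),

$$A(Ns)+C_1B(Ns)\le\tfrac12A(s)+C_1B(s)+C_2\int_{e>\eta s}e .$$

We now use the hole-filling device of Widman [23]. Let $Y=A+C_1B$ and $\theta=1-1/(2+2C_1)$. Since $Y\le(1+C_1)A$, we obtain

$$Y(Ns)\le\theta Y(s)+C_2\int_{e>\eta s}e .$$

Iterating, and recalling that $|v|\le t$ a.e. off $O_t$, we find

$$\int_{|v|>N^ns}|v|\le(1+C_1)\theta^n\|v\|_1+C_2\sum_{i=0}^{n-1}\theta^{n-1-i}\int_{e>\eta N^is}e.\tag{4.14}$$

In case (i), one value of $s$ serves for the whole family, and the right side tends to zero uniformly as $n\to\infty$. For (ii), choose $q_0>1$ with $N^{q_0-1}\theta<1$, multiply (4.14) by $N^{n(q-1)}$, and sum over $n$. The right side is finite when $e\in L^q$. The left side is at least a constant times $\int_{|v|>s}|v|^q$. This proves the lemma.

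Because Lemma 3 holds up to the boundary, it implies unique continuation.

LEMMA 4. *Let $v$ be balanced in a ball $U$ of radius at most $1$, with values in an elliptic cone. Then either $v=0$ a.e. in $U$ or $v\ne0$ a.e. in $U$.*

*Proof.* We may suppose that the cone is generated by a nonempty elliptic set $Z$. Let $\tilde Z$ consist of the vectors of norm at most $\max_Z|\zeta|$ whose components of order $k$ agree with those of some element of $Z$. This set is also elliptic.

Let $U'\subset U$ be a ball, with centre $x_1$ and radius $\rho$, on which $v$ is not a.e. zero. The field

$$\tilde v_\alpha(y)=c\,\rho^{k-|\alpha|}v_\alpha(x_1+\rho y)$$

is balanced in the unit ball and takes values in the cone generated by $\tilde Z$. Choose $c>0$ so that $\|\tilde v\|_1=1$. By Lemma 3(i), the fields so obtained are uniformly integrable on the unit ball. Hence there is $\gamma>0$ such that, for every ball $U'\subset U$, the ratio

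$$|U'\cap\{v\ne0\}|\,/\,|U'|$$

is either zero or at least $\gamma$. This ratio is continuous on the connected set of balls contained in $U$, so the same alternative holds for all of them. In the first case $v=0$ a.e. In the second, $\{v=0\}$ has no point of density in $U$ and is null. This proves the lemma.

We can now construct the multipliers. Apply Lemma 1 with $\delta=1/n$, obtaining $\lambda_{0,n},\lambda_n,\tau_n,\sigma_n,p_n$. The $p_n$ are bounded in $L^1$, and they are balanced in $\Omega$ because $T$ contains $C_c^\infty$.

For each piece $G$, cover $\overline G$ by finitely many of the balls in (2.3), and let the $K_i$ be generated by the corresponding elliptic sets. For large $n$ we then have, a.e. in $G$,

$$\sigma_n(x)\in K(x),\qquad\lambda_n\le C|\sigma_n|,\qquad\operatorname{dist}(p_n,K(x))\le\ell+|p_n-\tau_n-\sigma_n| .$$

The last expression converges in $L^1$. By Lemma 3(i) the $p_n$ are uniformly integrable, and since $|\tau_n|\le\ell$, so are the $\sigma_n$ and the $\lambda_n$. By the Dunford–Pettis theorem we may suppose that $\lambda_{0,n}\to\lambda_0$ and that $(\lambda_n,\tau_n,\sigma_n)\to(\lambda,\tau,\sigma)$ weakly in $L^1(\Omega)$. Then $p=\tau+\sigma$ satisfies (2.6), and

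$$\lambda_0+\int_\Omega\lambda=1.\tag{4.15}$$

For each fixed $\delta$, the inclusions in (4.1) hold for all large $n$. They can be written as countably many linear inequalities involving support functions, so they persist in the weak limit. Likewise $\lambda\ge0$, and $\lambda=0$ off $E_\delta$. By upper semicontinuity, $F_\delta(x)$ decreases to $\partial f(x,jz(x))$ as $\delta\downarrow0$. This gives (2.4) and (2.5). We also have $\operatorname{dist}(p,K(x))\le\ell$ and $\lambda\le C|\sigma|\le C(|p|+\ell)$, so Lemma 3(ii) gives (b). If $\lambda_0>0$, we divide by it, and (2.7) is evident.

It remains to prove (2.7) and (a) when $\lambda_0=0$. Then $p=\sigma$ vanishes a.e. exactly where $\lambda$ does. By Lemma 4 and connectedness, each piece $G$ is of one of two kinds: either $p=0$ a.e. in $G$, or $p\ne0$ a.e. in $G$.

Suppose both kinds occur. The closures of the pieces cover the connected set $\Omega$, so some $x_0\in\Omega$ lies in the closure of a piece of each kind. A $C^1$ domain has density at least $1/2$ at each point of its closure, so $x_0$ lies in the closure of no third piece. On a small ball about $x_0$, the field $p$ therefore takes values in a single elliptic cone, namely the one attached to $x_0$ by the piece of the second kind. This contradicts Lemma 4. By (4.15), all pieces are then of the second kind, and (2.7) holds.

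In view of (2.5), the case $\lambda_0=0$ is thus possible only if the constraint is active a.e. Finally, suppose that $\lambda_0=0$ and that the boundary is free near $x_0\in\partial\Omega$. By the same density argument, $x_0$ lies in the closure of exactly one piece. By (2.6), the extension of $p$ by zero is balanced in a small ball about $x_0$, where it takes values in one elliptic cone. It is zero outside $\Omega$ and nonzero a.e. inside, which contradicts Lemma 4. This proves (a) and completes the proof of Theorem 1.

*Remark.* The argument also produces strictly admissible maps. Suppose that $z$ merely satisfies (2.2), with strict inequality on a set of positive measure, and that $f$ satisfies (H1) and is convexly elliptic along $z$. Let $T$ consist of the $\phi\in X$ whose derivatives of order less than $k$ vanish on $\partial\Omega$. If the conclusion of Lemma 1 held with $\lambda_0=0$ for every small $\delta$, the above would give $\lambda>0$ a.e., contrary to (2.5). So it fails for some $\delta$, and separation gives $\phi\in T$ satisfying the second inequality in (4.2). (If $E_\delta$ is null, take $\phi=0$.) It follows that

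$$f(x,jz+t\,j\phi)\le-ct\quad\text{a.e., for all small }t>0 .$$

Thus slack on any set of positive measure can be spread over the whole domain without changing the boundary values.
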